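# Limits on Approximating L1-Norm Best-Fit Lines from Scatterplots

Claude

*Autonomous unpublished manuscript*

## Abstract

Unconditional lower bounds are provided for methods that estimate an L1-norm best-fit line through the origin using only unlabeled scatterplots of $k$ coordinates at a time. The weighted-median algorithm analyzed by Brooks and Dulá is such a method with $k=2$. It reports a line together with an upper bound on its error that is at most twice the optimum. For methods that report such a bound, the best possible factor over all dimensions is shown to equal the smallest ratio within which a polynomial of degree $k$ can approximate $1-|t|$ on $[-1,1]$. This ratio is 2 for $k=2,3$ and $(17+7\sqrt7)/27$ for $k=4,5$. In every even dimension $m$, the weighted-median algorithm attains the best possible factor for $k=2,3$, namely $2-2/m$. As $k$ grows, the best factor is $1+(2\beta+o(1))/k$, where $\beta=0.2801\ldots$ is Bernstein's constant, and this remains true for methods that report only a line. The matching upper bounds for general $k$ place no limit on running time.

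**Keywords.** L1-norm line fitting; weighted median; lower bounds; moment matching; Bernstein's constant

## 1 Introduction

Let $X$ be a data set consisting of points $x_1,\dots,x_n\in\mathbb R^m$. A vector $v\ne0$ defines an *L1-norm best-fit line* $\{v\alpha:\alpha\in\mathbb R\}$ if it solves

$$
z(X)=\min_{v\ne0}F_X(v),\qquad F_X(v)=\sum_{i=1}^n\min_{\alpha_i\in\mathbb R}\|x_i-v\alpha_i\|_1. \tag{1}
$$

This problem is the first step in forms of principal component analysis designed to resist outliers. It is NP-hard [Gillis and Vavasis, 2018].

Brooks and Dulá [2019] study an algorithm that calculates, for each coordinate $j$,

$$
z_j=\sum_{l\ne j}\ \min_{v_l\in\mathbb R}\sum_{i=1}^n|x_{il}-v_lx_{ij}|. \tag{2}
$$

Each inner minimum is attained at a weighted median. The algorithm returns the smallest $z_j$ and the associated vector $v$, with $v_j=1$. They show that this *weighted-median algorithm* has approximation factor 2, and they suggest that the factor may be the best available to a deterministic algorithm.

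Each term of (2) can be read from the scatterplot of coordinates $j$ and $l$. The algorithm never needs to know which dots in different scatterplots belong to the same point. We ask how much better any method with this property can do, and how much is gained from scatterplots of $k>2$ coordinates.

The answer depends on a constant $\lambda_k$ from polynomial approximation (Section 2). For methods that report a line and an upper bound on its error, the best factor is exactly $\lambda_k$ (Section 3). Since $\lambda_2=\lambda_3=2$, no amount of computation on pairs or triples of coordinates improves on the factor 2. Four coordinates reduce it to about 1.316.

A method could conceivably find a good line without being able to tell how good it is. Section 4 shows that this freedom has no first-order benefit as $k$ grows: with or without a reported bound, the best factor is $1+(0.5603\ldots+o(1))/k$. We do not determine the exact factor for line-only methods at fixed $k$. For $k=2,3$ we place it between $5/4$ and 2.

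### 1.1 Notation and Definitions

Data sets are finite multisets, and all lines contain the origin. The error of a point $x$ is $d(x,v)=\min_\alpha\|x-v\alpha\|_1$. A *sign vector* is an element of $\{-1,1\}^m$, and $\mathbf 1$ is the vector of ones. We write $y_+=\max\{y,0\}$. Throughout, $k\ge2$.

**Definition 1.** For a set $J$ of coordinates, the *scatterplot* of $X$ on $J$ is the multiset of restrictions $(x_{ij})_{j\in J}$, $i=1,\dots,n$. Two data sets in $\mathbb R^m$ are *$k$-equivalent* if their scatterplots agree for every $J$ with $|J|\le k$. A *$k$-coordinate method* is any rule that gives the same output on $k$-equivalent data sets.

**Definition 2.** A method has *factor* $\gamma$ if, on every $X$, it returns $v\ne0$ with $F_X(v)\le\gamma z(X)$. It has *certified factor* $\gamma$ if it also returns a number $\bar z$ with

$$F_X(v)\le\bar z\le\gamma z(X).$$

Unless a dimension is specified, these guarantees must hold in all dimensions. The infimum of the factors of $k$-coordinate methods is denoted by $\gamma_k$.

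With ties broken by smallest value and smallest coordinate index, the weighted-median algorithm is a 2-coordinate method with certified factor 2.

**Definition 3.** The constant $\lambda_k$ is the smallest $\lambda$ for which some polynomial $P$ of degree at most $k$ satisfies

$$
1-|t|\le P(t)\le\lambda(1-|t|),\qquad -1\le t\le1. \tag{3}
$$

The polynomial $2(1-t^2)$ satisfies (3) with $\lambda=4$, and the minimum exists by compactness.

We use two known results. The first concerns sign vectors $x,u$, for which a direct calculation gives $d(x,u)=m-|x^\top u|$.

**Proposition 1** [Gillis and Vavasis, 2018, Theorem 2]. *If every point of $X$ is a sign vector, then (1) has an optimal solution $v$ that is a sign vector.*

For the second, let $E_k$ be the smallest uniform error on $[-1,1]$ in approximating $|t|$ by a polynomial of degree at most $k$.

**Proposition 2.** *The limit $\beta=\lim_{k\to\infty}kE_k$ exists and equals $0.2801\ldots$. For each $k$, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments through order $k$ such that*

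$$\int|t|\,d\mu_1-\int|t|\,d\mu_0=2E_k.$$

The limit is due to Bernstein [1914], and its value was computed by Varga and Carpenter [1985]. The measures come from the standard duality for uniform approximation (see [Lepski et al., 1999, Cai and Low, 2011]).

### 1.2 Previous Related Work

The weighted-median algorithm was proposed by Brooks et al. [2017]. Brooks and Dulá [2019] proved it equivalent to the linear programming methods of Tsagkarakis et al. [2016] and Chierichetti et al. [2017]. The factor 2 comes from the last of these papers.

The closest earlier lower bounds are those of Song et al. [2017]. Their examples give these algorithms a ratio of $2-2/m$, and give a ratio approaching 2 for solutions confined to the span of the data. Those results restrict the solutions an algorithm can produce. Our bounds allow every line and restrict only the information used to choose it.

Some restriction is necessary. For integer data of polynomially bounded magnitude, Ban et al. [2019] give a randomized polynomial-time $(1+\varepsilon)$-approximation for every fixed $\varepsilon>0$. Theorem 4 implies that no such scheme for general data can work from scatterplots of fewer than about $0.56/\varepsilon$ coordinates.

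Several of our tools come from other settings. The case $k=2$ of (3) is the inequality behind the factor 2 for nearest-neighbor classification [Cover and Hart, 1967]. Lepski et al. [1999] used moment matching to obtain lower bounds for estimating L1 norms. Cai and Low [2011] found Bernstein's constant in the risk of estimating the L1 norm of a Gaussian mean, and Proposition 4 adapts their device of switching between two estimators. Bogdanov et al. [2016] developed the duality between polynomial approximation and distributions with equal $k$-coordinate marginals. Proposition 5 uses the symmetrization of Minsky and Papert [1969].

These tools show that a numerical value is hard to estimate. Section 4 needs two further steps, because it must exclude every line that compromises between two data sets and must do so without losing the constant.

## 2 Properties of L1-Norm Error and Its Polynomial Approximations

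In this section, we express the error of a line through the function $1-|t|$ and deduce what scatterplots reveal about it (Section 2.1). We then derive the approximation estimates needed for large $k$ (Section 2.2).

### 2.1 Scatterplots Determine Every Error to within a Factor $\lambda_k$

**Proposition 3.** *Let $\|v\|_1=1$, and for a point $x$ define*

$$t_x(s)=\sum_{j:v_j\ne0}|v_j|\operatorname{sgn}(x_j/v_j-s).$$

*Then*

$$
d(x,v)=\sum_{j:v_j=0}|x_j|+\frac12\int_{-\infty}^{\infty}\bigl(1-|t_x(s)|\bigr)\,ds. \tag{4}
$$

*Proof.* The quantity $|x_j/v_j-\alpha|$ is the length of the interval between $x_j/v_j$ and $\alpha$. Summing these lengths with weights $|v_j|$ gives

$$
\sum_{j:v_j\ne0}|x_j-v_j\alpha|=\frac12\int_{-\infty}^{\alpha}(1-t_x(s))\,ds+\frac12\int_{\alpha}^{\infty}(1+t_x(s))\,ds.
$$

Both integrands are at least $1-|t_x(s)|$. The function $t_x$ decreases from 1 to $-1$, so equality holds when $\alpha$ is a point at which it changes sign. $\square$

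**Theorem 1.** *If $X$ and $Y$ are $k$-equivalent, then $F_Y(v)\le\lambda_kF_X(v)$ for every $v\ne0$.*

*Proof.* Normalize $\|v\|_1=1$, and let $P$ satisfy (3) with $\lambda=\lambda_k$. For fixed $s$, expanding $P(t_x(s))$ gives a sum of terms that each depend on at most $k$ coordinates of $x$. Its total is therefore the same over $X$ as over $Y$. Hence

$$
\sum_{y\in Y}(1-|t_y(s)|)\le\sum_{y\in Y}P(t_y(s))=\sum_{x\in X}P(t_x(s))\le\lambda_k\sum_{x\in X}(1-|t_x(s)|).
$$

Integrate over $s$ and apply (4). The first term in (4) has the same total for both data sets, and $\lambda_k\ge1$. $\square$

The first values of $\lambda_k$ can be calculated by hand. Replacing $P(t)$ by $(P(t)+P(-t))/2$, we may take $P$ to be even. It vanishes at $\pm1$, so $P(t)=(1-t^2)R(t^2)$, and (3) becomes

$$1\le(1+t)R(t^2)\le\lambda,\qquad 0\le t\le1.$$

For $k=2,3$, the polynomial $R$ is constant, and the best choice is $R=1$.

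For $k=4,5$, it is affine with $R(0)\ge1$ and $R(1)\ge1/2$, so $R(t^2)\ge1-t^2/2$. The function $(1+t)(1-t^2/2)$ is at least 1 on $[0,1]$ and is largest at $t=(\sqrt7-1)/3$. Thus

$$
\lambda_2=\lambda_3=2,\qquad\lambda_4=\lambda_5=\frac{17+7\sqrt7}{27}. \tag{5}
$$

### 2.2 The Approximation Error Can Be Confined to a Neighborhood of Zero

**Proposition 4.** *Fix $0<\delta<1/2$. There are polynomials $Q_k$ of degree at most $k$ such that, uniformly in $t$ as $k\to\infty$,*

$$
\bigl|Q_k(t)-|t|\bigr|\le
\begin{cases}
(\beta+o(1))/k,&|t|\le\delta,\\
(1-|t|)\,o(1/k),&\delta<|t|\le1.
\end{cases}
$$

*Proof.* Take $k$ large, put $r=\lceil\sqrt k\rceil$, and let $R$ be a best uniform approximation to $|t|$ of degree at most $k-r$.

Let $\hat t$ be the average of $r$ independent random signs, each with mean $t$. Denote by $\pi_+(t)$, $\pi_-(t)$ and $\pi_0(t)$ the probabilities of $\hat t>\delta/2$, $\hat t<-\delta/2$ and $|\hat t|\le\delta/2$. These are polynomials of degree at most $r$. Set

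$$Q_k(t)=\pi_0(t)R(t)+t\bigl(\pi_+(t)-\pi_-(t)\bigr).$$

We treat $t\ge0$, the other case being symmetric. Here

$$Q_k(t)-t=\pi_0(t)(R(t)-t)-2t\pi_-(t).$$

Hoeffding's inequality gives $\pi_-(t)\le e^{-r\delta^2/8}$. The error is therefore at most $E_{k-r}+2e^{-r\delta^2/8}=(\beta+o(1))/k$.

For $t>\delta$, the error is at most $2\Pr(\hat t\le\delta/2)$. This probability is at most $e^{-r\delta^2/8}$, again by Hoeffding's inequality. It is also at most $r^2(1-t)^2$, because the event requires at least two negative signs. The geometric mean of the two bounds is $r(1-t)e^{-r\delta^2/16}=(1-t)\,o(1/k)$. $\square$

**Corollary 1.** *As $k\to\infty$, we have $\lambda_k\le1+(2\beta+o(1))/k$. Also, for each fixed $0<\delta<1/2$, the measures of Proposition 2 have mass $o(1)$ outside $[-\delta,\delta]$.*

*Proof.* By Proposition 4, the polynomial $1-Q_k$ approximates $1-|t|$ with relative error at most $\eta=(\beta+o(1))/((1-\delta)k)$. Taking $P=(1-Q_k)/(1-\eta)$ gives $\lambda_k\le(1+\eta)/(1-\eta)$. Since $\delta$ is arbitrary, the first assertion follows.

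Let $\tau_0,\tau_1$ be the masses of $\mu_0,\mu_1$ outside $[-\delta,\delta]$. The two measures give $Q_k$ the same integral, so

$$
2E_k=\int(|t|-Q_k(t))\,d(\mu_1-\mu_0)\le\frac{(2-\tau_0-\tau_1)\beta+o(1)}{k}.
$$

Since $kE_k\to\beta>0$, it follows that $\tau_0+\tau_1\to0$. $\square$

## 3 Best Possible Certified Factors via Linear Programming Duality

In this section, we show that the loss in Theorem 1 occurs even for optimal values, which determines the best certified factor. We then compare this limit with the weighted-median algorithm in fixed dimension.

Let $T_m=\{-1,-1+2/m,\dots,1\}$ be the set of possible averages of the coordinates of a sign vector.

**Proposition 5.** *Let $\mu,\mu'$ be probability distributions on $T_m$ with rational probabilities and equal moments through order $k$. There are $k$-equivalent data sets $X,Y$ of sign vectors in $\mathbb R^m$ and a number $C>0$ such that*

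$$z(X)=C\int(1-|t|)\,d\mu,\qquad z(Y)=C\int(1-|t|)\,d\mu'.$$

*Proof.* Draw $t$ from $\mu$, and then draw a sign vector uniformly from those with average $t$. Such a vector has $r=m(1+t)/2$ positive coordinates. Given $t$, the probability that $a$ specified coordinates are positive and $b$ others are negative is

$$\frac{(r)_a\,(m-r)_b}{(m)_{a+b}},$$

where $(r)_a=r(r-1)\cdots(r-a+1)$. This is a polynomial in $t$ of degree at most $a+b$. Replacing $\mu$ by $\mu'$ therefore leaves the distribution of any $k$ or fewer coordinates unchanged.

Multiply the probabilities of the two distributions on sign vectors by a common denominator $N$. This gives $k$-equivalent data sets of $N$ points. Their errors for $v=\mathbf 1$ are the stated values with $C=Nm$, and both are at most $Nm$.

Now append $Nm$ copies of $\mathbf 1$ to each data set. This preserves equivalence and the errors for $v=\mathbf 1$. Every sign vector other than $\pm\mathbf 1$ now has error at least $2Nm$. By Proposition 1, $v=\mathbf 1$ is optimal for both data sets. $\square$

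The following procedure attains the resulting bound. No claim is made about its efficiency.

---

**Algorithm 1** Minimax line from scatterplots of $k$ coordinates.

---

Given the scatterplots of $X$ on all sets of at most $k$ coordinates.

1. List the data sets $Y$ that have these scatterplots.
2. Find $v$ with $\|v\|_1=1$ that minimizes $\max_YF_Y(v)$.
3. Return $v$ and $\bar z=\max_YF_Y(v)$.

---

The list is finite because the values in each coordinate are known. The minimum exists because each $F_Y$ is continuous on the unit sphere.

**Theorem 2.** *For every $k\ge2$, the smallest certified factor of a $k$-coordinate method is $\lambda_k$.*

*Proof.* The list in Algorithm 1 includes $X$, so $F_X(v)\le\bar z$. Applying Theorem 1 to an optimal line for $X$ gives $\bar z\le\lambda_kz(X)$.

For the lower bound, fix a rational $\lambda$ with $1\le\lambda<\lambda_k$. As $m\ge k$ runs through powers of two, the polynomials of degree at most $k$ satisfying (3) on $T_m$ form a decreasing sequence of compact sets. A polynomial in all of them would satisfy (3) on $[-1,1]$, contrary to the definition of $\lambda_k$. So one of these sets is empty.

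For that $m$, we have an infeasible system of rational linear inequalities in the coefficients of $P$. Farkas' lemma provides nonnegative rational multipliers $\mu'(t)$ for the lower inequalities and $\mu(t)$ for the upper ones such that

$$
\sum_{t\in T_m}(\mu'(t)-\mu(t))\,t^r=0,\qquad r=0,\dots,k,
$$

and

$$
\sum_{t\in T_m}\mu'(t)(1-|t|)>\lambda\sum_{t\in T_m}\mu(t)(1-|t|).
$$

The equation for $r=0$ allows us to normalize both sets of multipliers to probability distributions. Proposition 5 then gives $k$-equivalent data sets with $z(Y)>\lambda z(X)$.

A $k$-coordinate method returns the same $\bar z$ for both. Validity for $Y$ requires $\bar z\ge z(Y)>\lambda z(X)$, so the method does not have certified factor $\lambda$. $\square$

By (5), the factor 2 cannot be improved for $k=2,3$. The next result shows that the weighted-median algorithm is also optimal in each even dimension separately. The weights $w_j$ in the proof appear in the work of Blatter and Cheney [1974] on minimal projections.

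**Theorem 3.** *In $\mathbb R^m$, $m\ge2$, the weighted-median algorithm has certified factor $2-2/m$. If $m$ is even, no 3-coordinate method has a smaller certified factor in $\mathbb R^m$.*

*Proof.* Let $v,\alpha_1,\dots,\alpha_n$ be optimal for (1), with $\|v\|_1=1$. Put $p_j=|v_j|$ and $\varepsilon_j=\sum_i|x_{ij}-v_j\alpha_i|$, so that $\sum_j\varepsilon_j=z(X)$. When $p_j>0$, using the slopes $v_l/v_j$ in (2) gives

$$
z_j\le\sum_{l\ne j}\Bigl(\varepsilon_l+\frac{p_l}{p_j}\varepsilon_j\Bigr)=z(X)+\frac{1-2p_j}{p_j}\,\varepsilon_j.
$$

If some $p_j\ge1/2$, then $z_j\le z(X)$. Otherwise $m\ge3$, and we set $w_j=p_j/(1-2p_j)$. Convexity gives $\sum_jw_j\ge m/(m-2)$. Some $j$ with $w_j>0$ therefore has $\varepsilon_j/w_j\le(1-2/m)z(X)$, which proves the first assertion.

For even $m$, let $\mu$ be uniform on $\pm(1-2/m)$. Let $\mu'$ put mass $\frac12(1-2/m)^2$ at each of $\pm1$ and its remaining mass at 0. Both are supported on $T_m$. Their first and third moments vanish, and their second moments agree. The integrals of $1-|t|$ are $2/m$ and $(2/m)(2-2/m)$, respectively.

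Proposition 5 gives 3-equivalent data sets with $z(Y)=(2-2/m)z(X)>0$. As in Theorem 2, the common output must satisfy $\bar z\ge z(Y)$. $\square$

Parity matters here. When $m=3$, the integrand in (4) is, for almost every $s$, an even function of at most three signs. It is therefore a polynomial of degree at most two in those signs, and scatterplots of pairs determine $F_X$ exactly.

## 4 Lower Bounds for Finding the Line Alone

We now drop the requirement to report $\bar z$. We begin with a small example, and then give a general construction of equivalent data sets for which no line fits both well.

**Proposition 6.** *Every 3-coordinate method has factor at least $5/4$ in $\mathbb R^4$. Consequently, $5/4\le\gamma_3\le\gamma_2\le2$.*

*Proof.* Let $X$ and $Y$ consist of the sign vectors in $\mathbb R^4$ with an even and an odd number of negative coordinates, respectively. Each pattern on three coordinates occurs once in each set, so they are 3-equivalent.

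A sign vector has error 2 for the line defined by any sign vector of the opposite parity. Thus $z(X),z(Y)\le16$.

For a sign vector $u$, the total error over all sixteen points is $2\cdot0+8\cdot2+6\cdot4=40$. Proposition 1, applied to $X\cup Y$, gives $F_X(v)+F_Y(v)\ge40$ for every $v\ne0$. One of the two errors is at least 20. $\square$

Adding the two errors, as above, loses half of the gap between a good line and a bad one. To avoid this loss, we add points to both data sets that penalize every compromise between two candidate lines.

**Proposition 7.** *Let $\nu$ be a probability measure on $\{(s_1,s_2):|s_1|+|s_2|\le1\}$ whose moments of total degree at most $k$ are unchanged when $s_1$ and $s_2$ are exchanged. Put $h_b=\int|s_b|\,d\nu$, and suppose that $h_1>h_2$. For every*

$$1\le\gamma<1+\frac{h_1-h_2}{1+2h_1},$$

*there are $k$-equivalent data sets $X,Y$ of sign vectors such that each $v\ne0$ satisfies $F_X(v)>\gamma z(X)$ or $F_Y(v)>\gamma z(Y)$.*

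*Proof.* We first allow points to carry nonnegative real weights, and remove the weights at the end.

*The data.* Take $m$ even and divide the coordinates into equal blocks $J_1,J_2$. Let $D(s_1,s_2)$ be the distribution of a sign vector with independent coordinates whose means are $s_1+s_2$ on $J_1$ and $s_1-s_2$ on $J_2$. Define

$$
H=3h_1\bigl[D(\tfrac12,\tfrac12)+D(\tfrac12,-\tfrac12)\bigr],
$$

$$
X=\int D(s_1,s_2)\,d\nu+H,\qquad Y=\int D(s_2,s_1)\,d\nu+H.
$$

Under $D(s_1,s_2)$, the probability of a pattern on at most $k$ coordinates is a polynomial of total degree at most $k$. Hence $X$ and $Y$ have the same weighted scatterplots on these coordinates. Each has total weight $1+6h_1\le7$.

Let $u$ equal 1 on $J_1$ and $-1$ on $J_2$. Under $D(s_1,s_2)$, the means of $x^\top\mathbf 1$ and $x^\top u$ are $ms_1$ and $ms_2$. Using the line $\mathbf 1$ for $X$ and the line $u$ for $Y$, we obtain

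$$
z(X),\,z(Y)\le m(1-h_1+3h_1)=m(1+2h_1). \tag{6}
$$

*The error of an arbitrary line.* Fix $v\ne0$, and let $c(y)=\max\{-1,\min\{1,y\}\}$. For $x_j=\pm1$,

$$
|x_j-y|=1-x_jc(y)+(|y|-1)_+. \tag{7}
$$

Define

$$
a_b(\alpha)=\frac2m\sum_{j\in J_b}c(v_j\alpha),\qquad e(\alpha)=\frac1m\sum_{j=1}^m(|v_j\alpha|-1)_+,
$$

and set $A_1=(a_1+a_2)/2$ and $A_2=(a_1-a_2)/2$. Both $A_1$ and $A_2$ take values in $[-1,1]$. If $x$ has distribution $D(s_1,s_2)$ and $\xi=x-\mathbb Ex$, then (7) gives

$$
\frac1m\|x-v\alpha\|_1=1-s_1A_1(\alpha)-s_2A_2(\alpha)+e(\alpha)-\frac1m\sum_j\xi_jc(v_j\alpha).
$$

To bound the last sum for all $\alpha$ at once, list the coordinates in order of nonincreasing $|v_j|$. The numbers $|c(v_j\alpha)|$ are then nonincreasing and lie in $[0,1]$. Summation by parts gives

$$
\sup_\alpha\Bigl|\sum_j\xi_jc(v_j\alpha)\Bigr|\le\max_l\Bigl|\sum_{j\le l}\operatorname{sgn}(v_j)\xi_j\Bigr|.
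$$

By Doob's $L^2$ maximal inequality, the right side has mean at most $2\sqrt m$. Therefore

$$
\frac1m\mathbb E\,d(x,v)\ge\inf_\alpha\bigl[1-s_1A_1(\alpha)-s_2A_2(\alpha)+e(\alpha)\bigr]-\frac2{\sqrt m}. \tag{8}
$$

For the two distributions in $H$, the infima in (8) are $1/2+\theta_1$ and $1/2+\theta_2$, where

$$\theta_b=\min_\alpha\Bigl[\frac{1-a_b(\alpha)}2+e(\alpha)\Bigr]\ge0.$$

Each minimum is attained, say at $\alpha_b$, because $e(\alpha)\to\infty$ as $|\alpha|\to\infty$. Put $\theta=\theta_1+\theta_2$.

*The cost of compromise.* We claim that

$$
\sup_\alpha|A_1(\alpha)|\le3\theta\qquad\text{or}\qquad\sup_\alpha|A_2(\alpha)|\le3\theta. \tag{9}
$$

If some $\alpha_b=0$, then $\theta\ge1/2$ and the claim is immediate. Otherwise, negating $v$ on one block negates that block's $\alpha_b$ and exchanges $|A_1|$ with $|A_2|$. Exchanging the blocks changes neither $|A_1|$ nor $|A_2|$. It thus suffices to prove the second alternative when $\alpha_1\ge\alpha_2>0$.

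Applying (7) with $x_j=1$ gives

$$
\frac2m\sum_{j\in J_b}|v_j\alpha_b-1|\le1-a_b(\alpha_b)+2e(\alpha_b)=2\theta_b. \tag{10}
$$

For all real $\kappa,y$, we have $|c(\kappa y)-c(\kappa)|\le2|y-1|$. For $|\kappa|\le1$, this holds because $c$ is 1-Lipschitz. For $|\kappa|>1$, the left side is zero if $y\ge1$, at most $1-y$ if $0\le y<1$, and at most 2 if $y<0$. Taking $\kappa=\alpha/\alpha_b$ and $y=v_j\alpha_b$, and using (10), yields

$$
|a_b(\alpha)-c(\alpha/\alpha_b)|\le4\theta_b. \tag{11}
$$

Let $\rho=\alpha_2/\alpha_1\in(0,1]$. Over $J_2$, the average of $v_j\alpha_2$ is at least $1-2\theta_2$ by (10). The average of $v_j\alpha_1$ over the same block is at most $1+2e(\alpha_1)\le1+2\theta_1$. Hence $1-2\theta_2\le\rho(1+2\theta_1)$, and so $1-\rho\le2\theta$.

Since $\rho c(\kappa)\le c(\rho\kappa)\le c(\kappa)$ for $\kappa\ge0$, and $c$ is odd,

$$|c(\alpha/\alpha_1)-c(\alpha/\alpha_2)|\le1-\rho\le2\theta.$$

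Together with (11), this gives $|a_1(\alpha)-a_2(\alpha)|\le6\theta$ and proves (9).

*Conclusion.* If the first alternative in (9) holds, then (8) gives

$$
\begin{aligned}
\frac1mF_X(v)&\ge(1-3\theta h_1-h_2)+3h_1(1+\theta)-\frac{14}{\sqrt m}\\
&=1+2h_1+(h_1-h_2)-\frac{14}{\sqrt m}.
\end{aligned}
$$

If the second holds, the same bound applies to $F_Y(v)/m$. For large $m$, comparison with (6) gives the required inequality with a positive margin that is independent of $v$.

Finally, normalize the total weights to one. The pairs of distributions on sign vectors with equal marginals on every set of at most $k$ coordinates form a rational polytope. We can therefore approximate $(X,Y)$ arbitrarily well by a rational pair in that polytope. Since $0\le d(x,v)\le m$, the errors change by arbitrarily little, uniformly in $v$. Clearing denominators gives unweighted data sets. $\square$

It remains to choose $\nu$. The product of the two measures in Proposition 2 has the right moments, but it need not be supported where $|s_1|+|s_2|\le1$. Shrinking it by half would lose half of the constant. Corollary 1 allows us to avoid that loss.

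**Theorem 4.** *As $k\to\infty$,*

$$\gamma_k=1+\frac{2\beta+o(1)}k\qquad\text{and}\qquad\lambda_k=1+\frac{2\beta+o(1)}k.$$

*Proof.* Theorem 2 and Corollary 1 give $\gamma_k\le\lambda_k\le1+(2\beta+o(1))/k$. We prove the matching lower bound on $\gamma_k$.

Fix $0<\delta<1/2$. Replace the measures of Proposition 2 by their images under $t\mapsto(1-\delta)t$, and keep the names $\mu_0,\mu_1$. Their moments through order $k$ still agree, and

$$\Delta=\int|t|\,d(\mu_1-\mu_0)=2(1-\delta)E_k.$$

By Corollary 1, both have mass $o(1)$ outside $[-\delta,\delta]$. Write $\mu_0=\mu_{\rm in}+\mu_{\rm out}$, where $\mu_{\rm in}$ is the restriction to $[-\delta,\delta]$, and let $\tau=o(1)$ be the mass of $\mu_{\rm out}$. Define

$$\tilde\nu=\mu_1\times\mu_{\rm in}+\mu_{\rm in}\times\mu_{\rm out}.$$

In each product, one variable is bounded in absolute value by $\delta$ and the other by $1-\delta$. Thus $\tilde\nu$ is supported where $|s_1|+|s_2|\le1$. Its mass is $(1-\tau)(1+\tau)$.

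Let $\tilde\nu^{\top}$ be obtained by exchanging the variables. Adding and subtracting $\mu_{\rm in}\times\mu_{\rm in}$ gives

$$
\tilde\nu-\tilde\nu^{\top}=(\mu_1-\mu_0)\times\mu_{\rm in}-\mu_{\rm in}\times(\mu_1-\mu_0). \tag{12}
$$

The right side integrates every polynomial of total degree at most $k$ to zero. Integrating $|s_1|$ against (12) gives

$$\int(|s_1|-|s_2|)\,d\tilde\nu=(1-\tau)\Delta.$$

The probability measure $\nu=\tilde\nu/(1-\tau^2)$ therefore satisfies the hypotheses of Proposition 7, with

$$h_1-h_2=\frac{2(1-\delta)E_k}{1+\tau},\qquad h_1\le\delta+o(1).$$

A $k$-coordinate method returns the same line for the two data sets of Proposition 7. Hence $\gamma_k\ge1+(h_1-h_2)/(1+2h_1)$, and

$$\liminf_{k\to\infty}k(\gamma_k-1)\ge\frac{2\beta(1-\delta)}{1+2\delta}.$$

Letting $\delta\to0$ completes the proof. $\square$

Each lower bound above exhibits two equivalent data sets with no acceptable output in common. The bounds therefore also apply to randomized methods that use only these scatterplots and must succeed with probability greater than $1/2$.

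## 5 Conclusions

The weighted-median algorithm is fast because it separates line fitting into problems on pairs of coordinates. This separation accounts for all of its worst-case certified factor. No method using only scatterplots of pairs or triples can certify a factor below 2 over all dimensions, or below $2-2/m$ in an even dimension $m$.

With $k$ coordinates at a time, the best certified factor is exactly $\lambda_k$. As $\varepsilon\to0$, scatterplots of $(2\beta+o(1))/\varepsilon$ coordinates are necessary and sufficient for a factor of $1+\varepsilon$, whether or not a bound on the error is reported. Sufficiency here concerns information and does not bound the running time.

The exact value of $\gamma_k$ for fixed $k$ remains open. In particular, we have not decided whether scatterplots of pairs can always yield a line, without a certificate, whose factor is a constant below 2.
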